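# WHEN IS THE FUNCTIONAL LOCAL LINEAR HAZARD ESTIMATOR DEFINED? A PHASE TRANSITION AND AN EXACT TRADE-OFF WITH BIAS FOR GAUSSIAN CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A local linear hazard estimator divides by an estimated survival function, which negative weights can push below zero. We find the asymptotic probability that this denominator stays positive up to the largest response used. The covariate is a Gaussian curve, responses are missing at random, and the conditional density is continuous in the curve in a uniform ratio sense. For eigenvalues $\lambda_j\sim cj^{-p}$ and almost every target curve, the k nearest neighbors estimator built on $J\le k^{1/5}$ principal components has a phase transition at $J\asymp(\log(n/k))^{p/(p+1)}$, with an explicit limit. The probability falls to zero before the worst-case first-order bias starts to improve. For arbitrary positive eigenvalues, we then express through a Cameron–Martin norm the best probability attainable by a linear smoother with given first-order bias and variance, away from the limit of feasibility. The formula has vanishing relative error when the response is independent of the curve, and vanishing absolute error for local smoothers otherwise.*

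**Keywords:** *conditional hazard; functional data; local linear method; k nearest neighbors; missing at random; ballot theorem.*

## 1. INTRODUCTION

The conditional hazard of a response $B$ given a curve $A=a$ is usually estimated by a ratio $\breve f/(1-\breve F)$. Bouabça, Bouabsa and Bellatrach [1] build both terms by local linear regression on $J$ basis functions, with a k nearest neighbors (kNN) bandwidth and responses missing at random (MAR). Their estimator is defined only where $\breve F(a,b)<1$, and they consider this condition at one fixed $b$.

For the kernel estimators described by Ferraty and Vieu [2], the condition holds automatically up to the largest response used. Local linear weights can be negative, so two questions arise. How likely is it that the local linear hazard estimator is defined over that whole range? Could other weights reduce the bias at a lower risk?

Functional local linear regression was studied by Baíllo and Grané [3], Berlinet et al. [4], and Ferraty and Nagy [5], who bound its bias and variance. It is well known that a local linear distribution function can leave $[0,1]$. For a scalar covariate, Hall et al. [6] obtain the local linear bias at interior points with positive weights. Das and Politis [7] and Westling et al. [8] correct the estimate afterwards. Arbour et al. [9] penalize negative weights against covariate imbalance and prove upper error bounds. To our knowledge, the probability in question has not been computed, and its best possible value is not known.

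We answer both questions for Gaussian curves, under the assumptions of Section 2.2. Theorem 1 gives the limit for the estimator of [1], and Theorem 2 gives the optimum over linear smoothers. For Brownian curves and kNN radius $H_k$, the first-order bias can be lowered to $H_k/3$ at no asymptotic risk, and no further. A smaller bias $\beta$ leaves a probability of at best $6\beta/(H_k+3\beta)$, in the range described in Corollary 1.

Several of our tools have earlier sources. Exponential tilting is a standard approach to small balls (Lifshits [10]), and the logarithmic asymptotics in Lemma 1 are known for random centers (Dereich [11]). The convex hull of a Gaussian sample, divided by $\sqrt{2\log n}$, tends to the Cameron–Martin ball (Goodman [12], Davydov [13]). This suggests the constant in Theorem 2, where we need shrinking accuracy, a variance constraint and local weights. Lemma 3 extends to arbitrary weights a ballot inequality that Meng [14] proved for weights taking two values. Its proof adapts the cyclic argument of Dvoretzky and Motzkin [15].

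Section 2 gives the model and assumptions. Section 3 contains the results and proofs, Section 4 treats Brownian curves, and Section 5 concludes.

## 2. MODEL, NOTATION AND ASSUMPTIONS

### 2.1. MODEL AND ESTIMATOR

Let $(A_i,B_i,\omega_i)_{i\le n}$ be independent copies of $(A,B,\omega)$. The curve $A$ lies in an infinite-dimensional separable Hilbert space $\mathcal F$, and $B$ has conditional density $f(A,\cdot)$ and distribution function $F(A,\cdot)$. The response is observed when $\omega=1$, and $\mathbb P(\omega=1\mid A,B)=\varrho(A)$. Fix $a\ne0$ and put $\varphi_a(r)=\mathbb P(\|A-a\|\le r)$.

Let $\mathcal D$ be the $\sigma$-field generated by the $(A_i,\omega_i)$ and any auxiliary randomization. A *linear smoother* is a $\mathcal D$-measurable vector $w$ with $\sum_iw_i=1$ and $w_i=0$ whenever $\omega_i=0$. For a kernel $G$ and a bandwidth $e$, it yields

$$\breve F(a,b)=\sum_iw_i\mathbf 1\{B_i\le b\},\qquad \breve h(a,b)=\frac{\sum_iw_i\,e^{-1}G((b-B_i)/e)}{1-\breve F(a,b)}.$$

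We study

$$\mathcal E=\big\{\breve F(a,b)<1\ \text{ for all } b<\max\{B_i:w_i\neq0\}\big\},\qquad q(w)=\mathbb P(\mathcal E\mid\mathcal D).$$

If the nonzero weights are listed by decreasing response, $\mathcal E$ says that all their partial sums are positive. The *first-order bias* and the *radius* of $w$ are

$$\beta(w)=\Big\|\sum_iw_i(A_i-a)\Big\|,\qquad r(w)=\max\{\|A_i-a\|:w_i\ne0\}.$$

Let $H_k$ be the $k$-th smallest of the distances $\|A_i-a\|$, and let $(\nu_j)$ be an orthonormal basis. The *local linear smoother* of [1] takes for $\breve F(a,b)$ the intercept $\eta_0$ that minimizes, jointly with $\eta_1,\dots,\eta_J$,

$$\sum_i\Big(\mathbf 1\{B_i\le b\}-\eta_0-\sum_{j\le J}\eta_j\langle A_i-a,\nu_j\rangle\Big)^2\omega_iK\Big(\frac{\|A_i-a\|}{H_k}\Big).$$

(Equation (9) of [1] prints $B_i$ for the indicator. The indicator is needed for the fit to estimate $F$.) The convention adopted when the fit is singular does not affect our results.

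Throughout, $C$ is a varying constant and $\Phi$ is the standard normal distribution function. For random quantities, $\sim$ means that the ratio tends to one in probability.

### 2.2. ASSUMPTIONS

**(W1)** $A$ is centered Gaussian. Its covariance $\Gamma$ has eigenbasis $(\nu_j)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We write $a=\sum_j\sqrt{\lambda_j}\,z_j\nu_j$.

**(W2)** $\varrho$ is continuous and positive at $a$. There is a nondecreasing function $\varepsilon$, with values in $[0,\infty]$ and $\varepsilon(0+)=0$, such that

$$|f(x,b)-f(a,b)|\le\varepsilon(r)f(a,b)\quad\text{for all } b \text{ and all } \|x-a\|\le r,$$

whenever $\varepsilon(r)<\infty$.

**(W3)** $\lambda_j\sim cj^{-p}$ for some $c>0$ and $p>1$, and $m^{-1}\sum_{j\le m}z_j^2\to1$.

**(W4)** $K$ is positive on $[0,1)$ and zero on $[1,\infty)$, and its restriction to $[0,1)$ extends to a $C^1$ function on $[0,1]$. Either $K(1-)>0$ (type I), or $K(1-)=0>K'(1-)$ (type II).

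**(W5)** $k\to\infty$, $L:=\log(n/k)\to\infty$ and $0\le J\le k^{1/5}$.

### 2.3. SOME COMMENTS

The condition on $a$ in (W3) holds for almost every curve drawn from the law of $A$. Assumption (W2) holds with $\varepsilon\equiv0$ when $B$ is independent of $A$. It also holds in the single-index proportional odds model

$$\operatorname{logit}F(x,b)=\operatorname{logit}F_0(b)+\psi(\langle\theta,x\rangle)$$

with $\psi$ continuous, because the logistic density has a Lipschitz logarithm. It does not cover the Cox model. The quadratic kernel used in the simulations of [1] is of type II.

In a single-index model, the linear term of the conditional bias of $\breve F$ is proportional to $\langle\theta,\sum_iw_i(A_i-a)\rangle$. Thus $\beta(w)$ is its worst case over unit indices $\theta$.

We use the following classical facts, in which $S_m$ denotes a partial sum.

**(F1)** For i.i.d. steps, $\mathbb P(S_m>0\ \forall m\ge1)=\exp\{-\sum_m m^{-1}\mathbb P(S_m\le0)\}$ [16, XII.7].

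**(F2)** $\exp\{-\sum_m m^{-1}\Phi(-\alpha\sqrt m)\}\sim\sqrt2\,\alpha$ as $\alpha\downarrow0$ [17].

**(F3)** (Hájek–Rényi) For independent centered steps with variances at most $s^2$, $\mathbb P(\sup_{m\ge m_0}|S_m|/m>\delta)\le2s^2/(\delta^2m_0)$.

**(F4)** (Ballot theorem) If $m$ votes for one candidate and $m'$ for another are counted in random order, the first never trails with probability $(1-m'/(m+1))_+$.

**(F5)** (Khatri–Šidák) For a closed symmetric convex set $\mathcal C$ and a continuous linear form $\ell$, $\mathbb P(A\in\mathcal C,|\ell(A)|\le s)\ge\mathbb P(A\in\mathcal C)\,\mathbb P(|\ell(A)|\le s)$ [18].

## 3. RESULTS AND DISCUSSION

### 3.1. RESULTS

Put

$$I=\int_0^\infty\frac{dx}{1+x^p}=\frac{\pi/p}{\sin(\pi/p)},\qquad c_p=\frac{2p}{(p^2-1)I}.$$

Let the $Z_i$ be standard normal. Let $\tau_i=1$ for a kernel of type I, and let $\tau_i$ be standard exponential for type II, all these variables being independent. Define $\Psi(\infty)=0$ and

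$$\Psi(\Delta)=\mathbb P\Big(\sum_{i\le m}\tau_i(1+\Delta Z_i)>0\ \text{ for all } m\ge1\Big).$$

Then $\Psi(0)=1$, and $0<\Psi<1$ on $(0,\infty)$. For type I, (F1) gives $\Psi(\Delta)=\exp\{-\sum_m m^{-1}\Phi(-\sqrt m/\Delta)\}$.

**Theorem 1.** *Under (W1)–(W5), the local linear smoother has the following properties.*

*(i) If $\dfrac{J^{p+1}}{(p+1)(c_pL)^p}\to\Delta^2$ with $\Delta\in[0,\infty]$, then $\mathbb P(\mathcal E)\to\Psi(\Delta)$.*

*(ii) If $J/L\to0$, then $\beta(w)\sim H_k/\sqrt{p+1}$. This includes the kernel estimator $J=0$.*

*(iii) If $J/L\to\infty$, then $\beta(w)^2\sim cJ^{1-p}/(p-1)$. If also $B$ is independent of $A$, then $\mathbb P(\mathcal E)\sim\sqrt{2/J}$ for type I and $\mathbb P(\mathcal E)\sim\sqrt{1/J}$ for type II.*

*Proof:* Let $N$ be the number of indices with $\omega_i=1$ and $\|A_i-a\|<H_k$. The variable $\varphi_a(H_k)$ is the $k$-th uniform order statistic. By Chebyshev's inequality, outside an event of probability $O(1/k)$,

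$$\tfrac12\le n\varphi_a(H_k)/k\le2,\qquad N\ge\varrho(a)k/2. \tag{1}$$

It therefore suffices to argue conditionally on $H_k=r$ and $N$, along arbitrary deterministic sequences satisfying (1). Then $r\to0$. The $N$ retained pairs are i.i.d. with law $\mu(dx)f(x,b)\,db$, where

$$\mu(dx)\propto\varrho(x)\mathbf 1\{\|x-a\|<r\}\,\mathbb P(A\in dx).$$

For $t>0$ put

$$d=(ct)^{1/p},\qquad u_j=\frac{t\lambda_j}{1+t\lambda_j},\qquad y_j=z_j\sqrt{1-u_j},\qquad v_j=u_jy_j.$$

As $t\to\infty$, Riemann sums in $j/d$ give

$$\sum u_j\sim Id,\qquad\sum u_j^2\sim(1-1/p)Id,\qquad\sum\log(1+t\lambda_j)\sim pId. \tag{2}$$

By Abel summation and (W3), the first two relations remain true with factors $z_j^2$ inserted. In particular $\sum u_jy_j^2\sim Id/p$.

Define coordinates $Y_j$ by

$$\langle A-a,\nu_j\rangle=\sqrt{u_j/t}\,(Y_j-y_j).$$

Let $\mathbb Q$ have density proportional to $e^{-t\|A-a\|^2/2}$ with respect to the law of $A$. Completing the square shows that the $Y_j$ are independent standard normal under $\mathbb Q$. The mean $\mathbb E_{\mathbb Q}\|A-a\|^2$ decreases continuously to zero in $t$, and we choose $t$ to make it equal to $r^2$. Then

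$$tr^2=\sum u_j(1+y_j^2)\sim(1+1/p)Id, \tag{3}$$

$$T:=\frac t2\big(r^2-\|A-a\|^2\big)=\sum_j\Big[v_jY_j-\frac{u_j}2(Y_j^2-1)\Big].$$

The $\mathbb Q$-variance of $T$ is $\sigma^2=|v|^2+\frac12\sum u_j^2$. By (2), $\sigma^2\asymp d$ and $\limsup|v|^2/\sigma^2<1$.

Let $\kappa$ be $K(\|A-a\|/r)$ divided by its $\mu$-mean. The proof rests on two lemmas.

**Lemma 1.** *As $r\to0$, $-\log\varphi_a(r)\sim d/c_p$. For any unit vectors $\theta=\theta(r)\in\ell^2$, put $\rho=\langle\theta,v\rangle/\sigma$. Under $\mu$, the pair $\big(\kappa,\langle\theta,Y\rangle/\sqrt{1-\rho^2}\big)$ converges to $(\tau_1,Z_1)$ in law and with all moments.*

*Proof:* We first show that, for fixed $\zeta\in\mathbb R$ and $\gamma>0$,

$$\sigma\sqrt{2\pi}\;\mathbb E_{\mathbb Q}\big[e^{\zeta\langle\theta,Y\rangle-\gamma T};\,T>0\big]=\gamma^{-1}e^{\zeta^2(1-\rho^2)/2}+o(1). \tag{4}$$

The factor $e^{\zeta\langle\theta,Y\rangle-\zeta^2/2}$ shifts $Y$ by $\zeta\theta$. This turns $T$ into $T'+\zeta\rho\sigma+O(1)$, where the $O(1)$ term is deterministic and $T'$ is $T$ with $v_j$ replaced by $v_j'=v_j-\zeta u_j\theta_j$. Since $|v'-v|\le|\zeta|$, the variance of $T'$ is $\sigma^2(1+o(1))$.

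The characteristic function of $T'/\sigma$ at $s$ has logarithm

$$\sum_j\Big[\frac{isu_j}{2\sigma}-\frac12\log\Big(1+\frac{isu_j}\sigma\Big)-\frac{s^2v_j'^2}{2\sigma^2(1+isu_j/\sigma)}\Big].$$

This tends to $-s^2/2$, because $u_j\le1$ and $\sigma\to\infty$. Eventually at least $d/2$ of the $u_j$ exceed $1/2$. The modulus of the characteristic function is then at most

$$(1+s^2/(4\sigma^2))^{-d/8}\le(1+s^2/C)^{-1}.$$

By Fourier inversion, the density of $T'/\sigma$ converges uniformly to the normal density. Integrating the density of the shifted $T$ against $e^{-\gamma x}$ on $(0,\infty)$ proves (4).

Given $\|A-a\|<r$, the law of $A$ has $\mathbb Q$-density proportional to $e^{-T}\mathbf 1\{T>0\}$. The density of $\mu$ with respect to this law tends to one uniformly, by (W2). So (4) gives convergence of moment generating functions near the origin. Hence $(T,\langle\theta,Y\rangle/\sqrt{1-\rho^2})$ tends, with all moments, to a standard exponential variable and an independent standard normal one.

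Now $\|A-a\|/r=(1-2T/(tr^2))^{1/2}$ and $tr^2\to\infty$. For type I, the kernel value tends boundedly to $K(1-)$ in probability. For type II, $tr^2$ times the kernel value is at most $CT$, and equals $(|K'(1-)|+o(1))T$ for bounded $T$. This proves the claim about $\kappa$.

Finally,

$$\varphi_a(r)=e^{tr^2/2}\;\mathbb E_{\mathbb Q}[e^{-T};T>0]\;\prod_j(1+t\lambda_j)^{-1/2}e^{-z_j^2u_j/2}.$$

By (2)–(4), $-2\log\varphi_a(r)\sim(p-1/p)Id=2d/c_p$. ∎

By (1), we now have $d\sim c_pL$. Since $\theta(r)$ is arbitrary, the convergence in Lemma 1 is uniform over unit vectors.

**Lemma 2.** *There are a number $D\ge0$ and a function $W=\kappa(1+D\xi)$ of $A$ such that $\mathbb E_\mu W=1$ and $(\kappa,\xi)\to(\tau_1,Z_1)$ in law and with all moments. Outside an event of probability $O(k^{-0.16})$,*

$$\max_{i\le N}|Nw_i-W_i|<\delta_n:=Ck^{-0.01}.$$

*Moreover $D\to\Delta$ in case (i), $D^2=o(d)$ in case (ii), and $D^2\sim J$ in case (iii).*

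*Proof:* Write $[J]$ for the first $J$ coordinates. Put $U=(1,Y_{[J]})$ and $U_a=(1,y_{[J]})$, which is the value of $U$ at $A=a$. Least squares is invariant under affine changes of coordinates, so

$$Nw_i=\kappa_iU_i^\top\widehat M^{-1}U_a,\qquad\widehat M=N^{-1}\sum_i\kappa_iU_iU_i^\top.$$

Let $M=\mathbb E_\mu\kappa UU^\top$ and $W=\kappa U^\top M^{-1}U_a$. Lemma 1 gives, in operator norm,

$$M=\operatorname{diag}\big(1,\ \mathrm{Id}-v_{[J]}v_{[J]}^\top/\sigma^2\big)+o(1). \tag{5}$$

In particular $M^{-1}$ is bounded.

All moments of $\kappa|U|/\sqrt{J+1}$ and of $\kappa|U|^2/(J+1)$ are bounded. Hence $\mathbb E\|\widehat M-M\|^2\le C(J+1)^2/N\le Ck^{-0.6}$. By Markov's inequality, outside an event of probability $O(k^{-0.16})$,

$$\|\widehat M-M\|\le k^{-0.22},\qquad\max_i\kappa_i|U_i|\le k^{0.11}.$$

Since $|U_a|\le Ck^{0.1}$, the approximation follows.

The first row of $M$ is $\mathbb E_\mu\kappa U^\top$, so $\mathbb E_\mu W=1$. Put $D^2=U_a^\top M^{-1}U_a-1$ and $\xi=(U^\top M^{-1}U_a-1)/D$. Then $\xi$ is affine in $Y$, with $\mathbb E_\mu\kappa\xi=0$ and $\mathbb E_\mu\kappa\xi^2=1$. (If $D=0$, take any such $\xi$.) Lemma 1 now gives the convergence of $(\kappa,\xi)$.

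By (5),

$$1+D^2\sim1+|y_{[J]}|^2+\frac{\langle y_{[J]},v_{[J]}\rangle^2}{\sigma^2-|v_{[J]}|^2},\qquad|y_{[J]}|^2=\sum_{j\le J}\frac{z_j^2}{1+t\lambda_j}.$$

The third term is at most $C|y_{[J]}|^2J/d$, since $|v_{[J]}|^2\le CJ$. It is also at most $Cd$, since $\sum u_jy_j^2=O(d)$. So it is negligible both when $J/d\to0$ and when $J/d\to\infty$.

If $J/d\to0$, Abel summation gives

$$|y_{[J]}|^2=(1+o(1))\frac{J^{p+1}}{(p+1)d^p}+o(1).$$

If $J/d\to\infty$, then $|y_{[J]}|^2=\sum_{j\le J}z_j^2-O(d)\sim J$. The case $\Delta=\infty$ follows because $|y_{[J]}|$ increases with $J$. ∎

*End of the proof of Theorem 1.* Label the retained observations by decreasing response, and let $S_m=W_1+\dots+W_m$. Up to an event of probability $O(k^{-0.16})$,

$$\{S_m>\delta_nm\ \ \forall m\le N\}\subset\mathcal E\subset\{S_m>-\delta_nm\ \ \forall m\le N\}. \tag{6}$$

Given the responses, the curves are independent. By Bayes' formula and (W2), each has a density $1+O(\varepsilon(r))$ with respect to $\mu$.

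*The limit in (i).* Let $\Delta<\infty$. For fixed $m_0$, the vector $(W_i)_{i\le m_0}$ converges in law to $(\tau_i(1+\Delta Z_i))_{i\le m_0}$, whose partial sums have no atom at zero. Given the responses, the $W_i$ have means $1+o(1)$ and bounded variances, uniformly in $i$. By (F3), the probability that $S_m\le m/2$ for some $m\in[m_0,N]$ is at most $C/m_0$. Letting $n\to\infty$ and then $m_0\to\infty$ in (6) gives $\Psi(\Delta)$.

If $\Delta=\infty$, then $(W_i/D)_{i\le m_0}$ converges to $(\tau_iZ_i)_{i\le m_0}$. These steps are symmetric and continuous. By (F1), the probability that their first $m_0$ partial sums are nonnegative tends to zero as $m_0\to\infty$. Hence $\mathbb P(\mathcal E)\to0$.

*The probability in (iii).* Under independence, the relabeled $W_i$ are i.i.d., and we extend them to an infinite sequence. For either sign, the steps $W_i\pm\delta_n$ have a ratio of mean to standard deviation

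$$\alpha_n\sim(J\,\mathbb E\tau_1^2)^{-1/2},$$

and bounded standardized third absolute moments. Consider

$$\mathbb P(S_m\pm\delta_nm\le0)-\Phi(-\alpha_n\sqrt m).$$

By the Berry–Esseen theorem, this difference is at most $C/\sqrt m$ in absolute value. For fixed $m$ it tends to $\frac12-\frac12=0$. Dominated convergence in (F1), followed by (F2), shows that each walk stays positive forever with probability $\sim\sqrt2\,\alpha_n$.

By (F3), stopping at time $N$ changes this probability by $O(J/N)$. Both $J/N$ and $k^{-0.16}$ are $o(J^{-1/2})$. The claim follows from (6), since $\mathbb E\tau_1^2$ is $1$ for type I and $2$ for type II.

*The bias in (ii) and (iii).* The first $J$ coordinates of $\sum w_i(A_i-a)$ vanish. Therefore $|\beta(w)-b_J|\le\|\sum_iw_iV_i\|$, where

$$V=\sum_{j>J}\sqrt{u_j/t}\;Y_j\nu_j,\qquad b_J^2=\frac1t\sum_{j>J}u_jy_j^2=\sum_{j>J}\lambda_jz_j^2(1-u_j)^2.$$

In case (ii), $b_J^2\sim Id/(pt)\sim r^2/(p+1)$. In case (iii), $b_J^2\sim cJ^{1-p}/(p-1)$. In both cases

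$$\mathbb E_\mu\|V\|^4\le C\Big(t^{-1}\sum_{j>J}u_j\Big)^2\le Cb_J^4.$$

Since $(1+D)/\sqrt N\to0$, Lemma 2 and Chebyshev's inequality give $\sum w_iV_i=\mathbb E_\mu WV+o_P(b_J)$. Furthermore,

$$\|\mathbb E_\mu WV\|\le\sqrt{u_{J+1}/t}\;\sup_\theta|\mathbb E_\mu W\langle\theta,Y\rangle|,$$

where $\theta$ ranges over unit vectors supported on $j>J$.

In case (ii), the right side is $O((1+D)/\sqrt t)=o(b_J)$. In case (iii), $\sum_{j>J}v_j^2=o(d)$. Lemma 1 and polarization then give $|\mathbb E_\mu\kappa U\langle\theta,Y\rangle|\to0$ uniformly in $\theta$. Since $|M^{-1}U_a|=O(\sqrt J)$, the right side is $o(\sqrt{J\lambda_J})=o(b_J)$. Thus $\beta(w)\sim b_J$. ∎

We turn to arbitrary linear smoothers. Define

$$|g|_\Gamma^2=\sum_j\frac{\langle g,\nu_j\rangle^2}{\lambda_j},\qquad R(\beta)=\min\{|g|_\Gamma:\|g-a\|\le\beta\}.$$

In the next theorem, $k$ enters only through the variance constraint $\sum w_i^2\le1/k$.

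**Theorem 2.** *Assume (W1) and (W2). Let $0<\beta=\beta_n\to0$ and $k\to\infty$, and suppose that $L':=\log\big(n/(kR(\beta)^2)\big)\to\infty$. Put*

$$\Lambda=\max\Big\{1,\frac{R(\beta)}{\sqrt{2L'}}\Big\},\qquad q^*=\frac2{1+\Lambda}.$$

*(i) Every linear smoother that satisfies $\beta(w)\le\beta$ and $\sum w_i^2\le1/k$ with probability tending to one has*

$$\sum_i|w_i|\ge(1-o_P(1))\Lambda,\qquad q(w)\le(1+o_P(1))\,q^*+2\varepsilon(r(w)).$$

*(ii) Let $r_n\ge\beta$ tend to zero so slowly that $R(r_n)^2-\log\mathbb P(\|A\|\le r_n)=o(L')$. There is a randomized linear smoother, depending on the law of $(A,\omega)$, with $\beta(w)\le\beta+o_P(k^{-1/2})$ and, with probability tending to one,*

$$\sum_iw_i^2\le1/k,\qquad r(w)\le4r_n,\qquad q(w)\ge(1-o(1))\,q^*-4\varepsilon(4r_n).$$

*If $F(\cdot,b)$ has a Lipschitz gradient near $a$, this smoother also satisfies $\breve F(a,b)-F(a,b)=O_P(\beta+r_n^2+k^{-1/2})$.*

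*Proof:* We first relate $q(w)$ to the total positive weight, through two lemmas.

**Lemma 3.** *Let the real numbers $w_1,\dots,w_N\le\bar w$ have sum $S>0$, and put $P=\sum_i(w_i)_+$. The probability $q_0$ that all their partial sums, in a uniformly random order, are nonnegative satisfies*

$$q_0\le\frac{S+\bar w}{P+\bar w}.$$

*Proof:* Add the number $w_0=\bar w$, and place the $N+1$ numbers around a circle in random order. Repeating them periodically gives a walk indexed by $\mathbb Z$ that rises by $S+\bar w$ per period. Its running maximum is finite and rises by the same amount per period.

Call $i\in\{0,\dots,N\}$ *favorable* if the $N$ numbers preceding $w_i$, read backwards, have nonnegative partial sums. The walk is then at its running maximum just before the step $w_i$, so this step raises the maximum by $(w_i)_+$. Hence

$$\sum_{i=0}^N(w_i)_+\mathbf 1\{i\text{ favorable}\}\le S+\bar w.$$

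The numbers preceding $w_i$ are in uniformly random order. They form the original list if $i=0$, and otherwise the original list with $w_i$ raised to $\bar w$. So every $i$ is favorable with probability at least $q_0$. Taking expectations proves the lemma. ∎

**Lemma 4.** *Let $w$ be a linear smoother, and put $P=\sum(w_i)_+$ and $\varepsilon=\varepsilon(r(w))$.*

*(a) $q(w)\le(1+\max_iw_i)/P+2\varepsilon$.*

*(b) Suppose that $P>1$ and $\varepsilon\le1/2$. If the nonzero weights are $m$ copies of $P/m$ and $m'=\lfloor m(1-1/P)\rfloor+1$ copies of $-(P-1)/m'$, then $q(w)\ge\dfrac m{(m+1)P}-4\varepsilon$.*

*Proof:* We may assume $\varepsilon<1$. Put $\vartheta=(1-\varepsilon)/(1+\varepsilon)$. Let each nonzero weight $w_i$ arrive at time $(1+\varepsilon)(1-F(a,B_i))$, so that the weights arrive by decreasing response. By the MAR condition and (W2), these times are independent given $\mathcal D$, and their distribution functions lie between $\vartheta\min(s,1)$ and $\min(s,1)$.

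By quantile coupling, each time can be *advanced* to a uniform time on $[0,1]$. It can also be *delayed* to a time that is uniform on $[0,1]$ with probability $\vartheta$ and infinite otherwise.

(a) Advance the positive weights and delay the negative ones. This can only increase the running total. It yields a uniformly ordered list from which each negative weight has been deleted with probability $1-\vartheta\le2\varepsilon$. The sum of this list has mean at most $1+2\varepsilon P$. Apply Lemma 3 and average.

(b) The negative weights are strictly smaller in absolute value than the positive ones. So $\mathcal E$ holds if the number of positive arrivals never trails the number of negative ones. Delay the positive weights and advance the negative ones. The number $m^*$ of positive weights that still arrive is binomial $(m,\vartheta)$. By (F4),

$$q(w)\ge1-\mathbb E\frac{m'}{m^*+1}\ge1-\frac{m'}{\vartheta(m+1)}.$$

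The claim follows from $\frac{m'}{m+1}\le1-\frac m{(m+1)P}$ and $\vartheta^{-1}-1\le4\varepsilon$. ∎

*Proof of (i).* Write $R=R(\beta)$ and $s=\sqrt{2L'}$. For large $n$, choose $t>0$ so that $g=t\Gamma(\mathrm{Id}+t\Gamma)^{-1}a$ satisfies $\|a-g\|=\beta$. Then $g=t\Gamma(a-g)$. The linear form

$$\ell(x)=t\langle a-g,x\rangle/|g|_\Gamma$$

satisfies $\ell(g)=|g|_\Gamma$ and $\ell(x)\le|x|_\Gamma$, and $\ell(A)$ is standard normal. If $\|x-a\|\le\beta$, then

$$\langle a-g,x-g\rangle=\beta^2+\langle a-g,x-a\rangle\ge0,$$

so $\ell(x)\ge|g|_\Gamma$. It follows that $|g|_\Gamma=R$.

Taking $x=\sum w_iA_i$ and using the Cauchy–Schwarz inequality, we get

$$R\le\sum_iw_i\ell(A_i)\le s\sum_i|w_i|+\Big(\frac1k\sum_{i\le n}(|\ell(A_i)|-s)_+^2\Big)^{1/2}.$$

We have $\mathbb E(|Z_1|-s)_+^2\le2s^{-3}e^{-s^2/2}=2s^{-3}kR^2/n$. The last term is therefore $o_P(R)$. Together with $\sum|w_i|\ge1$, this gives $\sum|w_i|\ge(1-o_P(1))\Lambda$.

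Since $P=(1+\sum|w_i|)/2$ and $\max_i w_i\le k^{-1/2}$, Lemma 4(a) completes the proof of (i).

*Proof of (ii).* We put positive weights on one cloud of curves near $a$ and negative weights on another. Keep $g$ and $s$ as above, and let $g_0$ be the corresponding minimizer for $R(r_n)$. Define $\eta\to0$ by

$$\eta^4=\big(1+R(r_n)^2-\log\mathbb P(\|A\|\le r_n)\big)/L'.$$

Then $\eta L'\to\infty$. Put

$$\Lambda'=(1+\eta)\Lambda,\qquad P=\frac{1+\Lambda'}2,\qquad g_\pm=g_0\pm\frac{g-g_0}{\Lambda'}.$$

We have $Pg_+-(P-1)g_-=g$ and $\|g_\pm-a\|\le3r_n$. Also

$$|g_\pm|_\Gamma\le2R(r_n)+\frac s{1+\eta}=s(1-\eta+o(\eta)).$$

The points $g_\pm$ lie in the range of $\Gamma$. Let $\ell_\pm(x)=\langle\Gamma^{-1}g_\pm,x\rangle$, so that $\ell_\pm(A)$ has variance $|g_\pm|_\Gamma^2\le s^2$ for large $n$. Let $V$ have the law of $A$ conditioned on

$$\mathcal C=\{x:\|x\|\le r_n,\ |\ell_+(x)|\le s,\ |\ell_-(x)|\le s\}.$$

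Then $V$ is symmetric, and (F5) gives $\mathbb P(A\in\mathcal C)\ge\mathbb P(\|A\|\le r_n)/4$. By the Cameron–Martin formula, the density of $g_\pm+V$ with respect to the law of $A$ is

$$\chi_\pm(x)=\frac{\mathbf 1_{\mathcal C}(x-g_\pm)}{\mathbb P(A\in\mathcal C)}\exp\Big\{\ell_\pm(x-g_\pm)+\frac12|g_\pm|_\Gamma^2\Big\}\le e^{(1-2\eta+o(\eta))L'}.$$

For large $n$, this density is at most $e^{(1-\eta)L'}$. Its support lies within distance $4r_n$ of $a$, where $\varrho\ge\varrho(a)/2$.

Split the sample into two halves, labeled $+$ and $-$. In the half $\pm$, accept each index with $\omega_i=1$ independently, with probability

$$\frac{\varrho(a)}{2\varrho(A_i)}\,e^{-(1-\eta)L'}\chi_\pm(A_i).$$

The accepted curves are independent copies of $g_\pm+V$. Their number in each half is binomial, with mean of order $kR^2e^{\eta L'}$.

Let $m=\lceil k\Lambda'^2\rceil$, and let $m'\le m$ be as in Lemma 4(b). Since $a\ne0$, $R$ is bounded away from zero, so $m=O(kR^2)$. With probability tending to one, each half therefore contains at least $m$ accepted curves. We work on this event, and define the weights arbitrarily elsewhere.

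Give weight $P/m$ to the first $m$ accepted curves of the half $+$. Give weight $-(P-1)/m'$ to the first $m'$ accepted curves of the half $-$. Then $r(w)\le4r_n$ and $\sum w_i^2\le P\Lambda'/m\le1/k$. Lemma 4(b) gives the bound on $q(w)$.

Moreover $\sum w_iA_i=g+\sum w_iV_i$, where the $V_i$ are independent, centered and of norm at most $r_n$. Hence $\beta(w)\le\beta+O_P(r_nk^{-1/2})$.

Finally, let $\psi=F(\cdot,b)$. Up to $O_P(k^{-1/2})$, the estimate $\breve F(a,b)$ equals

$$\mathbb E\big[P\psi(g_++V)-(P-1)\psi(g_-+V)\big].$$

Expanding at $g_0+V$ shows that this is $\mathbb E\psi(g+V)+O(\|g-g_0\|^2)$. Since $\mathbb EV=0$ and $\|g-g_0\|\le2r_n$, it equals $\psi(g)+O(r_n^2)=\psi(a)+O(\beta+r_n^2)$. ∎

**Corollary 1.** *Assume (W1)–(W3). Let $L\to\infty$, $\beta\to0$, $\beta\sqrt k\to\infty$ and $\log(1/\beta)=o(L)$. Then Theorem 2 applies, the smoother in its part (ii) has $\beta(w)\le(1+o_P(1))\beta$, and*

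$$q^*\sim\min\Big\{1,\ \frac2{1+(\beta^*/\beta)^{1/(p-1)}}\Big\},\qquad\beta^*=(p+1)^{-p/2}H_k.$$

*Proof:* Let $d$ correspond to the value of $t$ that defines $g$. By (2),

$$R^2=\sum z_j^2u_j^2\sim(1-1/p)Id,\qquad\beta^2=t^{-1}\sum u_jy_j^2\sim Icd^{1-p}/p.$$

Hence $L'\sim L$ and $R^2/(2L')\sim d/((p+1)c_pL)$. Lemma 1 and (3) give $H_k^2\sim(p+1)Ic(c_pL)^{1-p}/p$. Eliminating $d$ yields $H_k^2/\beta^2\sim(p+1)^p\big(R^2/(2L')\big)^{p-1}$. ∎

### 3.2. DISCUSSION AND COMMENTS

*The risk comes before the benefit.* Under the assumptions of Theorem 1, let $L^{p/(p+1)}\ll J\ll L$. With probability tending to one, the local linear hazard estimator is undefined somewhere in the range of the responses it uses. Yet its worst-case first-order bias is still equivalent to that of the kernel estimator. For a particular index $\theta$, a small $J$ may of course help.

*The obstruction concerns every linear smoother.* In the setting of Corollary 1, a bias $o(H_k)$ forces $\sum|w_i|\to\infty$. For smoothers whose radius tends to zero, it also forces $q(w)\to0$. In particular, no positive reweighting in the manner of [6] can remove the first-order bias there.

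*The spectrum matters.* Suppose that the eigenvalues decay exponentially and $\sum_{j\le m}z_j^2=O(m)$. Truncating $a$ gives $R(\beta)^2=O(\log(1/\beta))$. Then $q^*=1$ for large $n$ whenever $\log(1/\beta)=o(L)$.

*The failure lies in the upper tail.* By (F3), it occurs among the $O_P(1)$ largest responses in Theorem 1(i) with $\Delta<\infty$. In the independent case of (iii), it occurs among the $O_P(J)$ largest. It is therefore compatible with consistency at a fixed $b$, and it matters when the hazard curve is integrated or maximized over the data range. Nonlinear corrections such as [7, 8] fall outside Theorem 2.

## 4. EXAMPLE: BROWNIAN CURVES

Let $A$ be Brownian motion in $L^2[0,1]$, and let $a$ be a typical path. Then $p=2$, $c=\pi^{-2}$, $c_p=8/(3\pi)$ and $H_k^2\sim9/(32L)$. The transition in Theorem 1 occurs at $J\asymp L^{2/3}$, with

$$\Delta^2=\lim\frac{3\pi^2J^3}{64L^2}.$$

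**Table 1. Limit of $\mathbb P(\mathcal E)$ for a kernel of type I, evaluated from the formula for $\Psi$.**

| $\Delta$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| $\Psi(\Delta)$ | 0.98 | 0.80 | 0.53 | 0.31 |

The kernel estimator has first-order bias $\sim H_k/\sqrt3$, and Corollary 1 reads

$$q^*\sim\min\Big\{1,\frac{6\beta}{H_k+3\beta}\Big\}.$$

Take $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and let $B$ be independent of $A$. Suppose that we ask for $\beta\sim H_k^2$, the order usually expected of a local linear fit. With a kernel of type I, the local linear smoother reaches it with $J\sim\pi^{-2}H_k^{-4}$, and then $\mathbb P(\mathcal E)\sim\sqrt2\,\pi H_k^2$. The best linear smoother attains $6H_k$. The local linear weights thus lose a factor of order $\sqrt{\log n}$, and even the optimum tends to zero.

## 5. CONCLUSIONS

Whether a hazard estimator with signed weights is defined over the data range is a ballot problem. For Gaussian curves under (W1)–(W5), its solution gives an explicit phase transition in the number of basis functions. Under (W1) and (W2), in the range of Theorem 2, the best value over local linear smoothers is governed by the smallest Cameron–Martin norm of a curve within distance $\beta$ of the target. The missingness mechanism enters neither limit. Censored responses, non-Gaussian curves, and models such as Cox's that violate (W2) remain to be studied.
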